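# On the final rate and the limiting models of trust region algorithms that interpolate at n+1 points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell (2012) observed that the symmetric Broyden update greatly accelerates his derivative-free algorithms with $n+1$ interpolation points, although the second derivatives of the models remain inaccurate. We ask what one more digit finally costs, and what the models learn. We assume exact trust region steps, convergence to a minimizer where the Hessian is positive definite and Lipschitz continuous, and model Hessians that are bounded and have bounded inverses, which can be enforced by clipping eigenvalues. Then the number of function values per trust region radius is eventually bounded independently of the objective function. If the reductions of the radius and the signs of the geometry steps are perturbed at random, however slightly, then almost surely the average of this number tends to exactly $n$. Moreover, the trace of the Hessian error tends to zero, and so does its determinant unless the minimizer is hit exactly. For suitable parameters, every singular matrix of trace zero occurs as a limiting error, while linear models in two variables can require work per radius at least proportional to the condition number.

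**Keywords:** Derivative free optimization; Rate of convergence; Second derivative estimates; Symmetric Broyden; Trust region methods.

## 1. Introduction

We are concerned with the last part of the calculation when a smooth function $F(x)$, $x\in\mathbb R^n$, is minimized from its values alone by one of the algorithms of Powell (2012). These algorithms hold $n+1$ points, the best being $x_k$, and a model
$$Q_k(x_k+d)=F(x_k)+d^Tg_k+\tfrac12 d^TG_kd \tag{1.1}$$
that interpolates $F$ at them. Each step costs one function value. It is either a "trust region" step, which reduces the model, or an "alternative" step, which is perpendicular to a face of the simplex of points. The radius $\rho$ is fixed throughout a "stage" and is then divided by ten. Thus the number $N_j$ of function values in the $j$-th stage is the price of one more decimal digit.

Just after a step there are $n+2$ values, one more than a linear function can fit. The symmetric Broyden method spends this single number on a least change to $G_k$. In Powell's experiments it usually reduces the work and the final error more than fivefold, in comparison with $G_k=0$, although he remarks that $G_k$ seldom comes close to $\nabla^2F$. His theory uses only the boundedness of $G_k$, so it treats the two choices alike. What does a digit cost in the end, and which features of $\nabla^2F$ does $G_k$ get right?

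We answer these questions for runs with exact trust region steps that converge to a point $x_*$ where $H=\nabla^2F(x_*)$ is positive definite and $\nabla^2F$ is Lipschitz continuous. We require $G_k$ and $G_k^{-1}$ to be bounded eventually. This is a hypothesis for the plain update, and it is automatic if the eigenvalues of $G_k$ are clipped at crude positive bounds on those of $H$. We do not assume that $G_k$ is close to $H$, nor that the steps have any independence properties.

Theorem 1 bounds $N_j$, for large $j$, by a number that is independent of $F$. The bound is exponential in $n$ in general, but the geometric mean of the $N_j$ is $O(n)$, and one of the permitted rules for the signs of the alternative steps gives $N_j\le 2n+76$. Exceptional runs prevent an exact answer. They are removed by drawing the reduction factors from an arbitrarily short interval around ten, and by reversing Powell's preferred sign with an arbitrarily small probability. Then Theorems 2 and 3 give, almost surely,
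$$\frac{N_1+\dots+N_J}{J}\to n,\qquad \operatorname{tr}(G_k-H)\to0,\qquad \det(G_k-H)\to 0, \tag{1.2}$$
the last limit requiring $x_k\ne x_*$ for all $k$. Hence the models learn the Laplacian of $F$, and, with the same proviso, the whole of $H$ when $n=2$. Theorem 4 shows, for suitable parameters, that there are no other restrictions on the limiting error. Theorem 5 shows, for $n=2$ and suitable parameters and factors, that linear models admit no bound on $N_j$ that is independent of $F$.

Bandeira, Scheinberg and Vicente (2014) remark that least change models had not been proved superior to linear ones. The complexity bounds of Garmanjani, Júdice and Vicente (2016), Chaudhry and Scheinberg (2025) and Chaudhry, Scheinberg and Sun (2026) rest on "fully linear" models, so they gain nothing from the updating. The closest work is by Powell (2004), who shows that the changes to $G_k$ tend to zero when $F$ is quadratic, and Powell (2013), who studies rates numerically. Accuracy of second derivative estimates has been proved for uniformly independent steps (Conn, Gould and Toint, 1991), for random directions (Leventhal and Lewis, 2011), and along symmetric sample directions (Chen, Hare and Roberts, 2026). Methods that estimate derivatives by differences can converge superlinearly (Mifflin, 1975). Our subject is what Powell's own steps achieve.

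The main idea is to argue backwards in time. Later models are accurate at $x_*$ because their radii are small, and they differ little from the present model because the updates die away. Therefore the present model already has its minimizer within $o(\rho)$ of $x_*$, however wrong $G_k$ may be. Once a step reaches that minimizer, the centre rests for many stages, and the alternative steps make the edges of the simplex orthogonal. Such stages cost $n$ values each, and they reveal the diagonal of $H$ in an orthonormal basis.

The algorithms are specified in Section 2. Sections 3 and 4 contain the backward argument. The work of a stage is studied in Sections 5 and 6, the matrices $G_k$ in Section 7, and the examples are in Section 8.

## 2. Specification of the algorithms

The parameters are $0<\alpha<1$, $\beta>1$, $\gamma>0$, positive integers $\tau_\alpha,\tau_\beta$, and numbers $1<a\le b$. Stage $j$ has radius $r_j$, and $r_j/r_{j+1}\in[a,b]$. Powell's experiments use $\alpha=0.1$, $\beta=5$, $\gamma=0.01$, $\tau_\alpha=1$, $\tau_\beta=5$ and $a=b=10$.

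The points are $y_0,\dots,y_n$, the centre $x=y_0$ having the least value of $F$. The "edges" $s_i=y_i-x$ are the columns of a nonsingular matrix $Y$, and $\sigma_i$ is the distance from $s_i$ to the span of the other edges. There are three kinds of attempt at a step $d$.

* A *trust region* attempt minimizes $Q(x+d)$ exactly subject to $\|d\|\le\rho$. The step is taken if $\|d\|\ge\frac12\rho$ and $Q(x)-Q(x+d)>\gamma\eta$. Here $\eta$ is the greatest error $|F-Q|$ at the new points of the earlier steps of the stage, or zero if there are none. The attempt is *successful* if the step is taken and achieves at least a tenth of the predicted reduction. The index $t$ maximizes $|\theta_t|$, where $\theta=Y^{-1}d$.
* An *alpha* attempt picks $t$ to minimize $\sigma_t$, and takes a step if $\sigma_t<\alpha\rho$.
* A *beta* attempt considers the indices that have not been replaced since the start of the stage or its latest successful attempt. It picks the one that maximizes $\|s_t\|$, and takes a step if it exists and $\|s_t\|>\beta\rho$.

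In the last two cases $d$ is an alternative step. It has length $\rho$ and is orthogonal to all edges except $s_t$. Either sign is allowed, and we call the step *uphill* if $d^Tg\ge0$. Powell prefers $d^Tg\le 0$. When any step is taken, $x+d$ replaces $y_t$, and it is exchanged with $y_0$ if $F(x+d)<F(x)$.

A stage opens with an alpha attempt and a trust region attempt. Each trust region attempt is followed by at most one attempt of each other kind before the next one. An alpha attempt is compulsory after $\tau_\alpha$ trust region steps without one. A beta attempt is compulsory after $\tau_\beta$ such steps, and after every unsuccessful trust region attempt. In the latter case the stage ends if the beta attempt is declined. We let $k$ count attempts, a declined attempt leaving the points and the model unchanged.

After a step, $\widehat Q$ is the quadratic that interpolates $F$ at the old points and at $x+d$, and whose second derivative matrix $\widehat G$ is closest to $G_k$ in the Frobenius norm. We let $G_{k+1}$ be the Frobenius projection of $\widehat G$ onto a fixed closed convex set $\mathcal C$ of symmetric matrices that contains $G_1$. Then $g_{k+1}$ is defined by interpolation at the new $n+1$ points. When $\mathcal C$ is the whole space, this is the update of Powell's experiments.

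Throughout, $F$ is bounded below and has bounded second derivatives. If the $G_k$ are bounded, then Powell (2012) provides the following facts, the numbering being that of his report. His text uses the factor ten, and notes that any factors from $[a,b]$ may be used instead.

* **(P1)** A sequence of consecutive steps of one stage that includes $m$ successful trust region steps has length at most $(3n+3)(m+1)$ (Section 4).
* **(P2)** $\|Y\|\le c\rho$ and $\|Y^{-1}\|\le c/\rho$ (Lemmas 2 and 3).
* **(P3)** $\|g-\nabla F(x)\|\le c\rho$ (Lemma 1).
* **(P4)** $\|\nabla F(x)\|\le c\rho$ at every unsuccessful trust region attempt (Section 6).
* **(P5)** Every stage ends, and $\nabla F(x_k)\to0$ (Lemma 4 and Theorem 1).

The constant $c$ depends only on $n$, the parameters, the initial $Y/\rho$, and the bounds on $\nabla^2F$ and $G_k$.

Let $x_*$ be a stationary point such that $H=\nabla^2F(x_*)$ is positive definite and is in the interior of $\mathcal C$, and such that $\|\nabla^2F(x)-H\|=O(\|x-x_*\|)$. We call a run **regular** if $x_k\to x_*$ and, for some $0<\omega\le\Omega$, the moduli of the eigenvalues of $G_k$ are in $[\omega,\Omega]$ for all large $k$. By (P5), every run is regular if $F$ is strongly convex and
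$$\mathcal C=\{G:\ \omega I\preceq G\preceq\Omega I\},\qquad 0\prec\omega I\prec H\prec\Omega I. \tag{2.1}$$

The proofs take $x_*=0$ and $F(x_*)=0$, and use the notation $E_k=G_k-H$. Near the origin, $F(x)$ lies between two positive multiples of $\|x\|^2$. "Late" means for all sufficiently large indices, and the terms $O(\cdot)$ and $o(\cdot)$ may depend on the run.

## 3. Some properties of the updating formula

For any step that is taken, we set $\theta=Y^{-1}d$ and define
$$\ell(f)=f(x+d)-f(x)-\sum_{i=1}^n\theta_i\{f(y_i)-f(x)\},\qquad A=\tfrac12Y(\theta\theta^T-\operatorname{diag}\theta)Y^T. \tag{3.1}$$
Thus $\ell(f)$ is the error at $x+d$ of linear interpolation to $f$. It equals the Frobenius product $\langle A,\nabla^2f\rangle$ when $f$ is quadratic. It follows that
$$F(x+d)-Q(x+d)=\ell(F)-\langle A,G\rangle,\qquad \widehat G=G+\frac{\ell(F)-\langle A,G\rangle}{\|A\|_F^2}\,A. \tag{3.2}$$
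The new point may be arbitrarily close to an old one, which makes $A$ small. The first lemma shows that this does no harm.

**Lemma 1** The matrix $A$ is nonzero. In a regular run, $|\ell(F)-\langle A,H\rangle|=O(\|x\|+\rho)\,\|A\|_F$.

**Proof** Let $\Delta=\min_i\|x+d-y_i\|$. A trust region step has $\Delta>0$, because $Q(x+d)<Q(x)\le Q(y_i)$. An alternative step leaves the hyperplane through the retained points, and it differs from $s_t$ because $\sigma_t<\rho$ or $\|s_t\|>\rho$. So again $\Delta>0$.

The map $W(\theta)=\theta\theta^T-\operatorname{diag}\theta$ vanishes only at $0$ and at the coordinate vectors $e_i$, which are the cases $\Delta=0$. Hence $A\ne0$. The derivatives of $W$ at these zeros are $\phi\mapsto-\operatorname{diag}\phi$ and $\phi\mapsto e_i\phi^T+\phi e_i^T-\operatorname{diag}\phi$, which are injective. Therefore, on bounded sets, $\|W(\theta)\|_F$ is at least a positive multiple of the distance from $\theta$ to the zeros. By (P2), $\|A\|_F$ is at least a positive multiple of $\rho\Delta$.

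The function $f(v)=F(v)-\frac12v^THv$ has second derivatives $O(\|x\|+\rho)$ within distance $O(\rho)$ of $x$. By (P2), the difference between $f$ and its linear interpolant has gradient $O(\|x\|+\rho)\rho$ there. This difference vanishes at every $y_i$, so $|\ell(f)|=O(\|x\|+\rho)\rho\Delta$. QED

A trust region step satisfies $(G+\lambda I)d=-g$, where $\lambda\ge0$, $G+\lambda I\succeq0$ and $\lambda(\rho-\|d\|)=0$ (Moré and Sorensen, 1983). Late in a regular run either $G\succeq\omega I$ or $\lambda\ge\omega$, which gives
$$Q(x)-Q(x+d)=\tfrac12d^T(G+\lambda I)d+\tfrac12\lambda\|d\|^2\ge\tfrac12\omega\|d\|^2. \tag{3.3}$$

**Lemma 2** In a regular run, $\|x_k\|=O(\rho_k)$ and the numbers $N_j$ are bounded.

**Proof** At the last trust region attempt of stage $j-1$, (P4) and $x_k\to0$ give $\|x\|=O(r_j)$. Since $F(x_k)$ decreases to zero, all centres of stage $j$ satisfy $0\le F(x_k)=O(r_j^2)$, and hence $\|x_k\|=O(r_j)$. By (3.3), each late successful step reduces $F$ by at least $\omega r_j^2/80$. So their number in a stage is bounded, and (P1) applies. QED

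The next lemma combines the projection identity of Powell (2004) with the bounded deterioration argument of Broyden, Dennis and Moré (1973). We write $P_k=\widehat G-G_{k+1}$ and $\delta_k=\|\widehat G-G_k\|_F+\|P_k\|_F$, both being zero for a declined attempt.

**Lemma 3** In a regular run, $\delta_k\to0$ and $\sum_k\|P_k\|_F<\infty$.

**Proof** Let $U=A/\|A\|_F$. Equation (3.2) and Lemmas 1 and 2 give
$$\widehat G-H=E_k-\langle U,E_k\rangle U+\varepsilon_kU,\qquad \varepsilon_k=O(\rho_k).$$
The set $\mathcal C$ contains a ball of some radius $\zeta>0$ about $H$, and $\langle P_k,G-G_{k+1}\rangle\le0$ for all $G\in\mathcal C$. Hence $\langle P_k,E_{k+1}\rangle\ge\zeta\|P_k\|_F$. Since $\widehat G-H=E_{k+1}+P_k$, we obtain
$$\|E_{k+1}\|_F^2+2\zeta\|P_k\|_F+\langle U,E_k\rangle^2\le\|E_k\|_F^2+\varepsilon_k^2. \tag{3.4}$$
The sum of $\varepsilon_k^2$ over all steps is finite by Lemma 2. The result follows by summing (3.4), because $\|\widehat G-G_k\|_F=|\varepsilon_k-\langle U,E_k\rangle|$. QED

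## 4. The minimizers of the models

Property (P3) gives only $\nabla Q_k(x_*)=O(\rho_k)$. The backward argument improves this to $o(\rho_k)$, which is what removes $F$ from the bounds of the next section.

**Lemma 4** Late in a regular run, $G_k\succeq\omega I$, and the minimizer $z_k$ of $Q_k$ satisfies $\|z_k-x_*\|=o(\rho_k)$. Every late trust region attempt with $\|d\|\ge\frac12\rho$ is successful. Further, every interpolation point $y$ of $Q_k$ satisfies
$$(y-x_*)^TE_k\,(y-x_*)=o(\rho_k^2). \tag{4.1}$$

**Proof** Let a quadratic $D$ vanish at $y_0,\dots,y_n$. Then $s_i^T\nabla D(y_0)=-\frac12s_i^T\nabla^2D\,s_i$ for each $i$. So (P2) and $\|y_0\|=O(\rho)$ imply
$$\|\nabla D(0)\|=O(\rho)\|\nabla^2D\|,\qquad |D(0)|=O(\rho^2)\|\nabla^2D\|.$$
We apply these bounds to $\widehat Q-Q_k$ on the old points and to $Q_{k+1}-\widehat Q$ on the new ones. Thus a step changes $\nabla Q_k(0)$ by $O(\delta_k\rho_k)$ and $Q_k(0)$ by $O(\delta_k\rho_k^2)$. Both quantities tend to zero, by (P3), so each is minus the sum of all its future changes. The radii decrease geometrically and the $N_j$ are bounded, so Lemma 3 gives
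$$\nabla Q_k(0)=o(\rho_k),\qquad Q_k(0)=o(\rho_k^2). \tag{4.2}$$
Now (4.1) follows from $Q_k(y)=F(y)=\frac12y^THy+O(\rho_k^3)$.

By (3.2), the error at each new point is
$$|F(x+d)-Q(x+d)|=\|A\|_F\,\|\widehat G-G\|_F=o(\rho^2). \tag{4.3}$$
In particular $\eta=o(\rho^2)$, and (3.3) shows that late attempts with $\|d\|\ge\frac12\rho$ are successful. The last trust region attempt of a late stage therefore has $\|d\|<\frac12\rho$, which implies $\lambda=0$ and $G\succeq0$. The inertia of $G_k$ is eventually constant, because $\delta_k\to0$ and the eigenvalues avoid $(-\omega,\omega)$. Hence $G_k\succeq\omega I$ for all large $k$, and $z_k=-G_k^{-1}\nabla Q_k(0)=o(\rho_k)$. QED

## 5. Upper bounds on the work of a stage

For $G\succ0$, let $T(G,\rho,v)$ be the point $w$ that minimizes $w^TGw$ subject to $\|w-v\|\le\rho$. It depends continuously on its arguments, and it is zero if $\|v\|\le\rho$. Otherwise
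$$T(G,\rho,v)=\lambda(G+\lambda I)^{-1}v, \tag{5.1}$$
where $\lambda>0$ is defined by $\|w-v\|=\rho$. From $(v-w)^Tw\ge0$ we have
$$\|T(G,\rho,v)\|^2\le\|v\|^2-\rho^2,\qquad\|v\|\ge\rho, \tag{5.2}$$
which is a case of Theorem 8.1 of Gruntkowska, Li, Rane and Richtárik (2025). The following remarks hold late in a regular run.

1. A trust region attempt proposes the point $z_k+T(G_k,\rho,x-z_k)=T(G_k,\rho,x)+o(\rho)$. It is taken only if $\|x\|\ge\frac12\rho-o(\rho)$, and declined only if $\|x\|\le\frac12\rho+o(\rho)$.
2. An *interior* step, meaning a trust region step that is taken with $\|d\|<\rho$, moves the centre to $z_k=o(\rho)$.
3. An uphill alternative step does not move the centre, because of (4.3) and $G_k\succeq\omega I$.
4. While the centre is fixed and no trust region step is taken, an edge made by an alternative step remains orthogonal to all the others. So it is not replaced again in the same stage.

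Downhill alternative steps can reduce $F$ while they carry the centre away from $x_*$. This is the reason for the weaker bounds in the first two parts of the theorem.

**Theorem 1** Let $R_0=\frac32b+2$ and $C=\frac32(n+1)R_0$. In every regular run, stage $j$ ends with $\|x-x_*\|\le(\frac32+o(1))r_j$, and the following bounds hold.

(a) $N_j\le13^nC$ for all large $j$.

(b) $\limsup_{J\to\infty}\big(\prod_{j\le J}\max[N_j,1]\big)^{1/J}\le b^2C$.

(c) If all alternative steps are uphill, then $N_j\le2n+1+3\lfloor(b^2+3)/4\rfloor$ for all large $j$. This number is $2n+76$ when $b=10$.

**Proof** In each stage we divide lengths by $\rho$ and function values by $\rho^2$. The last trust region attempt is declined, and at most one step follows it. Hence the stage ends with $\|x\|\le\frac32+o(1)$.

Let $v_0,\dots,v_{m-1}$ be the centres from which trust region steps are taken in a late stage. The first trust region attempt has $\|x\|\le\frac32b+1+o(1)$, and at most two alternative steps separate consecutive ones. Thus remark 1 and (5.2) give $\|v_i\|\le R_i$, where $R_i=R_0+2i$. Also (P1) gives
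$$N_j\le C\,R_m/R_0. \tag{5.3}$$
By (4.2) and Lemma 3, all centres of the stage satisfy $2F(x)=q(x)+o(1)$, where $q(v)=v^TGv$ and $G$ is the first matrix of the stage.

(a) The numbers $m$ are bounded, so it is sufficient to consider a value that occurs infinitely often. Taking limits along a subsequence, we obtain $G\succ0$ and points with
$$\tfrac12\le\|v_i\|\le R_i,\qquad q(v_{i+1})\le\min\{q(v):\|v-v_i\|\le1\}.$$
Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $G$, and let $\nu_{n+1}=0$. For $l=1,\dots,n+1$ we find an index $i(l)\le m$, with $R_{i(l)}\le13^{l-1}R_0$, such that either $i(l)=m$ or $q(v_{i(l)})\le2\nu_lR_{i(l)}^2$. We begin with $i(1)=0$.

Given $i(l)$, we examine $i=i(l),i(l)+1,\dots$, and we set $i(l+1)=m$ if $m$ is reached. Write $v_i=u+w$, where $u$ is the projection onto the first $l$ eigenvectors. Then $q(w)\le\nu_{l+1}R_i^2$, and the number $h_i=(q(v_i)/\nu_l)^{1/2}$ is at least $\|u\|$. There are three cases.

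* If $q(w)>\frac12q(v_i)$, we set $i(l+1)=i$.
* Otherwise, if $h_i<1$, the step $-u$ is feasible. So $q(v_{i+1})\le q(w)$ when $i+1<m$, and we set $i(l+1)=i+1$.
* In the remaining case the step $-u/h_i$ is feasible, and it reduces $q$ by at least $q(u)/h_i\ge q(v_i)/(2h_i)$. Hence $h_{i+1}^2\le h_i^2-\frac12h_i$, which gives $h_{i+1}\le h_i-\frac14$.

Since $h_{i(l)}\le\sqrt2R_{i(l)}$, we find $i(l+1)\le i(l)+6R_{i(l)}$, so $R_{i(l+1)}\le13R_{i(l)}$. Finally $i(n+1)=m$, because no $v_i$ is zero. Thus $R_m\le13^nR_0$, and (5.3) applies.

(b) The point $(1-1/R_i)v_i$ is in the trust region about $v_i$, and $F(v_i)$ is bounded away from zero. So the step from $v_i$ multiplies $F$ by at most $(1-1/R_i)^2+o(1)$. This is less than $R_i/R_{i+1}$ in late stages, because $(R-1)^2(R+2)<R^3$ for $R\ge1$. Hence the whole stage multiplies $F$ by at most $R_0/R_m$.

We return to the original units. A late stage $J$ that takes a trust region step starts with $F$ at least a positive multiple of $r_J^2$, and so of $b^{-2J}$. Therefore the product of the ratios $R_m/R_0$ over the first $J$ stages is $O(b^{2J})$. This bound extends to all $J$, because the other stages have ratio one. Now (5.3) gives the result.

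(c) By remark 3, stages end with $\|x\|\le\frac12+o(1)$ and start with $\|x\|\le\frac12b+o(1)$. Only the last trust region step can be interior, and it starts from $\|x\|\ge\frac12-o(1)$. So (5.2) gives $m-1\le\frac14(b^2-1)+o(1)$. After the first declined trust region attempt, any trust region step is interior, so there is at most one. By remark 4, at most $2n$ alternative steps follow that attempt, while at most $2m+1$ precede it. Thus $N_j\le 2n+1+3m$. QED

## 6. The average work of a stage

From now until the end of Section 7 we assume $\beta<a<b$. We let $G_{[j]}$ and $E_{[j]}$ be the matrices at the end of stage $j$, and $\xi_j$ be the centre at that time divided by $r_j$. A stage is *orthogonal* if it starts with mutually orthogonal edges of length at least $a\rho$, the centre does not move, and its steps replace each edge once by a parallel edge of length $\rho$. Such a stage has $N_j=n$.

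**Lemma 5** For each regular run there exist $\varepsilon>0$ and $L_0\ge2$ with the following property. If $j$ is large and $\|\xi_j\|<\varepsilon$, then the centre is fixed during stages $j+1,\dots,j+L_0$, and stage $j+L_0$ is orthogonal.

**Proof** By (P2), the edges at the end of stage $j$ have length at least $r_j/c$. We choose $L_0$ so that $a^{L_0-1}>c\beta$. If $\varepsilon$ is small enough, then $F(x+d)>F(x)$ whenever $\frac12\rho\le\|d\|\le\rho$ and $\rho$ is one of the next $L_0$ radii. So the centre is fixed, and no trust region step is taken, as it would be successful by Lemma 4.

Each of these stages therefore ends with all edges of length at most $\beta\rho$. Hence every edge has been replaced by the end of stage $j+L_0-1$. By remark 4 the edges are then orthogonal, and their lengths are at least $ar_{j+L_0}>\beta r_{j+L_0}$. The next stage replaces each of them exactly once, by a vector orthogonal to the others. QED

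In particular, $\|\xi_j\|\ge\varepsilon$ occurs infinitely often unless the centre reaches $x_*$.

An interior step makes $\xi_j$ small, but a run may avoid interior steps for ever. In order to study this possibility, let $G\succ0$, $\xi\ne0$, $M\in[a,b]^L$ and $t_i=(M_1\cdots M_i)^{-1}$. We say that $(G,\xi,M)$ *misses* if there are integers $m_1,\dots,m_L\ge0$ with the following property. Starting at $\xi$, and taking $i=1,\dots,L$ in turn, $m_i$ applications of $T(G,t_i,\cdot)$, each to a point of norm at least $t_i$, lead to a point of norm at most $\frac12t_i$.

These integers are unique, and (5.2) gives $m_i\le\|\xi\|^2/t_i^2$. For fixed integers the conditions are closed, so the triples that miss form a closed set.

**Lemma 6** For every $G\succ0$ and $\xi\ne0$, there exist $L$ and $M\in[a,b]^L$ such that $(G,\xi,M)$ does not miss.

**Proof** Suppose otherwise. For each $L$, the values of $(m_1,\dots,m_L)$ divide the connected set $[a,b]^L$ into finitely many disjoint closed sets. Hence there is one sequence $m_1,m_2,\dots$ that serves for all factors. The points converge to zero for every choice of factors.

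Assume first that there is a last index $I$ with $m=m_I>0$. Fix the factors before $M_I$, let $w\ne0$ be the point at the start of the $I$-th group of applications, and write $T_t=T(G,t,\cdot)$. The last application has to give zero, so
$$f(t)=\|T_t^{m-1}w\|-t$$
vanishes on an interval of values of $t$. At any positive zero of $f$, the points $T_t^iw$, $i<m-1$, have norm greater than $t$. So $f$ is real analytic near that zero, by (5.1) and the implicit function theorem. Therefore the interval of zeros extends down to $t=0$. But $f(t)=0$ implies $\|w\|\le mt$, a contradiction.

Otherwise infinitely many $m_i$ are positive. Then no point is zero, and every application has the form (5.1). Fix any factors, and resolve the points into their components in the eigenspaces of $G$. Let $\nu$ be the least eigenvalue whose component is nonzero. This component is multiplied by $1-\nu/(\lambda+\nu)$ at each application, and it tends to zero, so $\sum(\lambda+\nu)^{-1}=\infty$. For an eigenvalue $\nu'>\nu$, the ratio of the norm of its component to that of $\nu$ is multiplied by $1-(\nu'-\nu)/(\lambda+\nu')$. So this ratio tends to zero.

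Hence, after some group $I$, the point $w$ satisfies $S<(b/a)\|w\|$, where $S$ is the sum of the norms of its components. Whatever the later factors are, each component shrinks to zero along a ray. The length of the remaining path therefore satisfies
$$\|w\|\le\sum_{i>I}m_it_i\le S<(b/a)\|w\|. \tag{6.1}$$
Changing $M_{I+1}$ from $b$ to $a$ multiplies the sum by $b/a$, which contradicts (6.1). QED

We call an algorithm **randomized** if its choices depend only on the past calculation and on random numbers, and if there is $p>0$ with two properties. Given the past, each reduction factor has a density that is at least $p$ on $[a,b]$, and each alternative step is uphill with probability at least $p$. Both $b-a$ and $p$ may be arbitrarily small.

**Theorem 2** Let the algorithm be randomized, with $\beta<a<b$. Almost surely, if the run is regular, then the orthogonal stages have density one, and $(N_1+\dots+N_J)/J\to n$.

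**Proof** For a positive integer $\kappa$, let
$$\mathcal K=\{(G,\xi):\ \kappa^{-1}I\preceq G\preceq\kappa I,\ \ \kappa^{-1}\le\|\xi\|\le2\}.$$
If a triple does not miss, then neither does any triple formed by lengthening $M$. So Lemma 6 and compactness provide an integer $L$, finitely many compact sets $\mathcal K_s$ that cover $\mathcal K$, and closed boxes $B_s\subset[a,b]^L$ of positive volume, such that no triple in any $\mathcal K_s\times B_s$ misses.

Let $I_j$ be the indicator of $(G_{[j]},\xi_j)\in\mathcal K$, and in that case let $\mathcal K_s$ be the first set that contains the pair. Let $N=\lceil13^nC\rceil$. Let $X_j$ be the indicator of the event that $I_j=1$, the next $L$ factors are in $B_s$, and the first $LN$ alternative steps of the next $L$ stages are uphill. Requirements on choices that never arise count as satisfied, and $I_j=0$ if stage $j$ is never completed.

Given the history to the end of stage $j$, the expectation of $X_j$ is at least $p_0I_j$, where $p_0=p^{L+LN}\min_s\operatorname{vol}B_s$. Also $X_j$ is known at the end of stage $j+L$. We apply the strong law for bounded martingale differences to each residue class modulo $L$. Thus, almost surely for every $\kappa$,
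$$\sum_{j\le J}X_j\ge p_0\sum_{j\le J}I_j-o(J). \tag{6.2}$$

Now let the run be regular. If $j$ is large and $X_j=1$, then all alternative steps of the next $L$ stages are uphill, by Theorem 1(a). We claim that these stages include an interior step. Otherwise we can pass to a subsequence of such $j$ on which $s$ and the numbers of trust region steps are constant, and on which $G_{[j]}$, $\xi_j$ and the factors converge. By Lemma 3 and remarks 1 and 3, the limit is a triple in $\mathcal K_s\times B_s$ that misses, which is impossible.

It follows from remark 2 and the monotonicity of $F(x_k)$ that, for each fixed $i\ge0$,
$$\xi_{j+L+i}\to0\quad\text{as } j\to\infty \text{ with } X_j=1. \tag{6.3}$$
Therefore a late interval of indices of any fixed length contains at most $L$ values of $j$ with $X_j=1$. These values have density zero, and by (6.2) so do the values with $I_j=1$.

When $\kappa$ is large, every late $j$ with $\|\xi_j\|\ge\varepsilon$ has $I_j=1$, by Lemma 4 and Theorem 1. Hence Lemma 5 shows that the orthogonal stages have density one. They cost $n$ values each, and the other $N_j$ are bounded. QED

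For example, let the factors be independent and identically distributed, their logarithms to base ten having mean one. Let $\#_k$ be the number of function values before attempt $k$. Lemma 2 and the remark after Lemma 5 show that almost every regular run either reaches $x_*$ or satisfies
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/\#_k}=10^{-1/n}. \tag{6.4}$$

## 7. The limits of the second derivative matrices

Consider a late orthogonal stage of a regular run, and let $u_1,\dots,u_n$ be unit vectors along its edges. By (4.1) and Lemma 3, the quadratic $\tau\mapsto(x+\tau u_i)^TE_k(x+\tau u_i)$ is $o(\rho^2)$ at the centre and at the old and new points on the $i$-th edge. The distances between these three points lie between positive multiples of $\rho$. So the coefficients of the quadratic satisfy
$$u_i^TE_ku_i=o(1),\qquad u_i^TE_kx=o(\rho),\qquad i=1,\dots,n. \tag{7.1}$$
The first relation yields the trace. The second yields a null vector, provided that it is used when $\|x\|$ is comparable with $\rho$.

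**Theorem 3** Let the algorithm be randomized, with $\beta<a<b$. Almost surely, if the run is regular, then $\operatorname{tr}G_k\to\operatorname{tr}H$. If also $x_k\ne x_*$ for all $k$, then $\det(G_k-H)\to0$, so $G_k\to H$ in the case $n=2$.

**Proof** Let $\mathcal J=\{j:\|\xi_j\|<\varepsilon\}$, with $\varepsilon$ and $L_0$ from Lemma 5. By Lemma 3, $E_k$ changes by $o(1)$ during any fixed number of stages. So (7.1), applied to stage $j+L_0$, gives $\operatorname{tr}E_{[j]}\to0$ along $\mathcal J$.

Assume next that the centre is never zero. For large $j\in\mathcal J$, let $j'$ be the greatest integer such that $j,\dots,j'$ are all in $\mathcal J$. It exists by the remark after Lemma 5. The centre $x$ is fixed until the end of stage $j'+L_0$, and $\|x\|\ge\varepsilon r_{j'+1}\ge\varepsilon r_{j'+L_0}$. Hence (7.1) gives $E_{[j'+L_0]}x=o(\|x\|)$, so $\det E_{[j'+L_0]}\to0$.

The difference $j'-j$ may be unbounded. However, stages $j+L_0,\dots,j'+L_0$ are all orthogonal, with the same $u_i$. At each of their steps $\theta$ is a multiple of a coordinate vector, so $A$ is a multiple of some $u_iu_i^T$. In this basis, therefore, the off-diagonal elements of $E_k$ are changed only by the matrices $P_k$, whose norms have a finite sum. The diagonal elements are $o(1)$ by (7.1). Thus $E_{[j'+L_0]}-E_{[j]}\to0$, and $\det E_{[j]}\to0$ along $\mathcal J$.

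It remains to treat the other stages. Let $f$ be the trace or the determinant, and let $I_j$ and $X_j$ be as in the proof of Theorem 2. Membership of
$$\mathcal D=\{j:\ I_j=1,\ |f(E_{[j]})|\ge1/\kappa\}$$
is known at the end of stage $j$. We apply Lévy's conditional Borel–Cantelli lemma (Williams, 1991, Section 12.15) to each residue class modulo $L$. Almost surely, for every $\kappa$, if $\mathcal D$ is infinite then $X_j=1$ for infinitely many $j\in\mathcal D$. For these $j$, (6.3) gives $j+L\in\mathcal J$ eventually, while $E_{[j+L]}-E_{[j]}\to0$. This contradicts the limit along $\mathcal J$. Hence $\mathcal D$ is finite for every $\kappa$, which gives $f(E_{[j]})\to0$, and so $f(E_k)\to0$. QED

## 8. Examples and discussion

In all our examples an alpha attempt comes directly after each trust region attempt, and beta attempts are made only when they are compulsory.

First we show that Theorems 2 and 3 fail without randomization. We take Powell's parameters, $n=2$, and
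$$F(u,v)=\tfrac12(u^2+v^2)+\tfrac1{100}\,v\,(9u-2v),\qquad Q(u,v)=\tfrac12(u^2+v^2). \tag{8.1}$$
Let a stage start with the centre $\frac{20}9\rho e_1$ and the edges $10\rho e_1$ and $10\rho e_2$. Two trust region steps take the centre to $\frac29\rho e_1$. Then the beta step $\rho e_2$ is taken, and the stage ends in its starting configuration scaled by one tenth. All points satisfy $v(9u-2v)=0$, so the model never changes. Thus $N_j=n+1$ for every $j$, and $G_k-H$ is a fixed nonsingular matrix with nonzero trace.

The next theorem is a converse of Theorem 3. Its conditions admit Powell's $\alpha$ when $n\le25$.

**Theorem 4** Let the algorithm be randomized, with $\beta=\tau_\beta=5$, $9\le a<b\le11$, $\alpha\le1/(2\sqrt n)$, and no projection. Let $E$ be a singular symmetric matrix of trace zero, and let $\delta>0$. There exist a strongly convex $C^\infty$ function and initial data such that, with probability at least $1-\delta$, the run is regular, $x_k\ne x_*$ for all $k$, and $G_k-H\to E$.

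**Proof** A symmetric matrix of trace zero has zero diagonal in some orthonormal basis. So we may assume $E=\operatorname{diag}(0,E')$, where $E'$ has zero diagonal. We write $x=(u,w)\in\mathbb R\times\mathbb R^{n-1}$, choose $h>\|E\|$, and consider
$$F=\varphi(u)+\tfrac12h\|w\|^2,\qquad Q=\psi(u)+\tfrac12w^T(hI+E')w, \tag{8.2}$$
where $\psi$ is a strictly convex quadratic. Then $F-Q=\varphi-\psi$ whenever $w$ has at most one nonzero component.

Call the end of a stage *aligned* if the centre is on the $u$-axis at distance less than $\frac12\rho$ from the minimizer of $Q$, if $s_1$ is along that axis with $\|s_1\|\ge\frac12\rho$, and if $s_i=\pm\rho e_i$ for $i\ge2$. We claim that the next stage also ends aligned, with the same model, provided that $\varphi=\psi$ at the points it uses.

Indeed, its trust region steps are along the axis and have $t=1$. There are at most five of them, so they precede all beta attempts. For $i\ge2$, the edge $s_i$ stays in the span of $e_1$ and $e_i$, its $e_i$ component being the larger one. Hence $\sigma_i\ge\rho$ and $\sigma_1\ge\|s_1\|/\sqrt n\ge\alpha\rho$, so no alpha step is taken. The beta steps set $s_i=\pm\rho e_i$ for $i\ge2$. They replace $s_1$ only if there was no trust region step, and then by $\pm\rho e_1$. None of them moves the centre, which proves the claim.

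We construct functions $\varphi_m$ and numbers $u_m$. We say that the run for $\varphi_m$ *settles* when a stage ends with the centre $u_me_1$, with all edges $\pm\rho e_i$, and with
$$\psi(u)=\varphi_m(u)=\varphi_m(u_m)+\tfrac12h(u-u_m)^2,\qquad |u-u_m|\le\rho.$$
We take $\varphi_0=\frac12hu^2$, $u_0=0$, and initial data of this form, so the first stage takes no steps and the run settles.

Suppose that the run for $\varphi_m$ settles on an event $\mathcal A_m$. We choose $l_m>0$ so small that, outside a subset of $\mathcal A_m$ of probability at most $2^{-m-1}\delta$, the radius at the first settling exceeds $2l_m$, and no point used until then has $0<|u-u_m|\le2l_m$. Let $\chi$ be a smooth function that is one on $[-1,1]$ and vanishes outside $[-2,2]$. We set
$$\varphi_{m+1}(u)=\varphi_m(u)-\varepsilon_mh\,(u-u_m)\,\chi\Big(\frac{u-u_m}{l_m}\Big),\qquad u_{m+1}=u_m+\varepsilon_m, \tag{8.3}$$
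where $\varepsilon_m>0$ is small. On the remaining event, with the same random numbers, the run for $\varphi_{m+1}$ is unchanged up to that time.

If $\varepsilon_m$ is small enough, the following stages are orthogonal, as far as the second one whose radius is at most $l_m$. The reason is that their radii are at least $l_m/b^2$, and each step along $e_1$ merely replaces $\psi$ by the quadratic that interpolates $\varphi_{m+1}$ at $u_m$ and two other points. The coefficients of this quadratic are within $O(\varepsilon_m)$ of the settled ones, so all trust region attempts are declined.

The last of these stages ends aligned, with $\psi=\varphi_{m+1}$ on $[u_m-l_m,u_m+l_m]$. By the claim, all later points have $u$ in this interval, the model never changes again, and the centres converge to $u_{m+1}e_1$. Almost surely they reach it. Otherwise $I_j=1$ would occur infinitely often, so the arguments of Theorems 2 and 3 would supply an interior step, which lands there. Thus the run for $\varphi_{m+1}$ settles, which defines $\mathcal A_{m+1}$.

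We may require $2l_{m+1}<\varepsilon_m<l_m$, so later modifications do not alter values that have been used. We also make the $\varepsilon_m$ so small that $\varphi_m$ converges uniformly with all derivatives to a function $\varphi$ with $\varphi''\ge\frac12h$, and that $\psi''\to h$. Then $u_m$ increases strictly to the minimizer of $\varphi$, and $H=hI$. The run for $\varphi$ has the stated properties on $\bigcap_m\mathcal A_m$. QED

Finally we show that Theorem 1 has no analogue for linear models. The conditions below hold for Powell's parameters if $\alpha$ is raised to $\frac14$ and $[a,b]=[9,11]$.

**Theorem 5** Let $n=2$, $G_k\equiv0$, $\beta<a<b$ and $\alpha a>2$. There is $s>0$, depending only on the parameters, with the following property. For all sufficiently small $\mu>0$ and any rule for the signs, there is a run on $F(u,v)=\frac12(\mu u^2+v^2)$, with all factors in $\{a,b\}$, in which every stage ends with $\|x-x_*\|\ge sr_j/\mu$, and $\limsup N_j\ge(a-1)s/\mu$.

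**Proof** All constants in this proof are independent of $\mu$. We regard the centre $(1/\mu,0)$, the edges $e_1,e_2$ and the radius $r_0=1$ as the end of stage 0.

Every step has length $\rho$, so it leaves an edge of that length, and an alpha step retains the longer edge. Hence the last alpha attempt ensures $\sigma_1,\sigma_2\ge\alpha r_j$ at the end of stage $j$. The third altitude of the triangle is then at least $\frac12\alpha r_j$, so the triangle has at least this width in every direction.

The first step of the next stage is a trust region step if $g\ne0$, and a beta step otherwise. It has the form $\pm\rho w$, where the unit vector $w$ does not depend on the factor. Its error divided by $\rho^2$ is
$$\big|\tfrac12w^T\nabla^2F\,w\pm w^T(\nabla F(x)-g)/\rho\,\big|. \tag{8.4}$$
We choose the factor from $\{a,b\}$ that makes this number larger, and we scale the stage so that $\rho=1$.

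*The coordinate $v$ of the centres is bounded.* The stage starts with a bounded gradient, by (P4), so $F=O(1/\mu)$, and $\mu|u|$ is bounded throughout it. When $|v|$ exceeds a suitable constant, (P3) and (P4) show that each trust region attempt succeeds and reduces $|v|$ by at least $\frac12$. An alternative step that reduces $F$ then increases $|v|$ by at most $\frac14$. The assertion follows.

*There are constants $K$ and $c_0>0$ such that, for small $\mu$, any stage with more than $K$ steps has $\eta\ge c_0$ after $K$ steps.* Otherwise there is a sequence of stages, with $\mu\to0$, in which more and more initial steps have errors that tend to zero. We move the origin to the first centre and pass to a limit, using (P2) and (P3). The number (8.4) tends to zero for both factors, so both of its terms do. Hence $w=\pm e_1$ in the limit, and $F-Q$ has the form $\frac12v(v-v_0)$. The limiting model never changes, so all points are on the lines $v=0$ and $v=v_0$.

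The width of the first triangle gives $|v_0|\ge\frac12\alpha a>1$, so all new points are on $v=0$. After the first step, one edge is $\pm e_1$. The remaining vertex is on $v=v_0$, and by (P2) it is never dropped. A later alternative step would therefore be parallel to $e_1$ and would replace the unit edge. The edges would then be orthogonal, so neither the alpha nor the beta test would allow it. Since the stage continues, all later trust region attempts succeed. Consecutive successful steps $d$ and $d'$ satisfy $d^Td'>0$, because the linear model interpolates both ends of $d$. So the centre moves steadily along the line, away from the remaining vertex, which contradicts (P2).

Let $s=\min[1,\gamma c_0/(100a)]$. Assume inductively that a stage starts with $\mu|u|\ge as$. If it reaches $\mu|u|<s$, then it includes $m\ge(a-1)s/\mu-K-3$ consecutive steps, after the first $K$, during which $\mu|u|\le as$. They reduce $F$ by at most $mas+O(1)\le m\gamma c_0/100+O(1)$. By (P1) and $\eta\ge c_0$, they reduce it by at least $(m/9-1)\gamma c_0/10$. This is impossible for small $\mu$.

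Thus every stage ends with $|u|\ge sr_j/\mu$ in the original units. Since $x_k\to0$ by (P5), we have $\sum_{i>j}N_ia^{j-i}\ge s/\mu$ for all $j$, which gives the last assertion. QED

Our results on quadratic models are asymptotic, and we have not bounded the time at which they take effect. Powell's trigonometric test problems with 320 variables need about $35n$ values per radius, so six radii are far from showing the limit (1.2). We have not proved that the update without projection keeps $G_k^{-1}$ bounded, nor have we treated inexact trust region steps. It also remains open whether the factor $13^n$ can be made polynomial, and whether, for $n\ge3$, nonzero limiting errors are confined to special functions such as those of Theorem 4.

## References

A.S. Bandeira, K. Scheinberg and L.N. Vicente (2014), "Convergence of trust-region methods based on probabilistic models", *SIAM J. Optim.*, Vol. 24, pp. 1238–1264.

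C.G. Broyden, J.E. Dennis and J.J. Moré (1973), "On the local and superlinear convergence of quasi-Newton methods", *J. Inst. Math. Appl.*, Vol. 12, pp. 223–245.

A. Chaudhry and K. Scheinberg (2025), "On complexity of model-based derivative-free methods", arXiv:2510.14935.

A. Chaudhry, K. Scheinberg and S. Sun (2026), "Powell-style model-based derivative-free optimization with complexity guarantees", arXiv:2609.09441.

Y. Chen, W. Hare and L. Roberts (2026), "Accuracy and relationships of quadratic models in derivative-free optimization", arXiv:2605.12819.

A.R. Conn, N.I.M. Gould and Ph.L. Toint (1991), "Convergence of quasi-Newton matrices generated by the symmetric rank one update", *Math. Program.*, Vol. 50, pp. 177–195.

R. Garmanjani, D. Júdice and L.N. Vicente (2016), "Trust-region methods without using derivatives: worst case complexity and the nonsmooth case", *SIAM J. Optim.*, Vol. 26, pp. 1987–2011.

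K. Gruntkowska, H. Li, A. Rane and P. Richtárik (2025), "The ball-proximal (='broximal') point method: a new algorithm, convergence theory, and applications", arXiv:2502.02002.

D. Leventhal and A.S. Lewis (2011), "Randomized Hessian estimation and directional search", *Optimization*, Vol. 60, pp. 329–345.

R. Mifflin (1975), "A superlinearly convergent algorithm for minimization without evaluating derivatives", *Math. Program.*, Vol. 9, pp. 100–117.

J.J. Moré and D.C. Sorensen (1983), "Computing a trust region step", *SIAM J. Sci. Stat. Comput.*, Vol. 4, pp. 553–572.

M.J.D. Powell (2004), "Least Frobenius norm updating of quadratic models that satisfy interpolation conditions", *Math. Program.*, Vol. 100, pp. 183–215.

M.J.D. Powell (2012), "On the convergence of trust region algorithms for unconstrained minimization without derivatives", *Comput. Optim. Appl.*, Vol. 53, pp. 527–555 (Report DAMTP 2011/NA01, University of Cambridge).

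M.J.D. Powell (2013), "Beyond symmetric Broyden for updating quadratic models in minimization without derivatives", *Math. Program.*, Vol. 138, pp. 475–500.

D. Williams (1991), *Probability with Martingales*, Cambridge University Press (Cambridge).
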